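# Diagnosing Multiple Faults from the Onset of Their Symptoms: Algorithms and Limits for Noisy-Or Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that diagnosis in two-layer noisy-or networks, which is NP-hard to approximate from a snapshot of the symptoms, can become tractable when the evidence records how the symptoms appeared. We consider independent persistent faults with non-intermittent symptoms and no repairs. The evidence is an error-free log of the $k$ groups of symptoms that appeared together. The topology and the link probabilities are arbitrary.

If the log has exact time stamps, a randomized algorithm finds all posterior fault odds within a factor $e^\varepsilon$. Its number of arithmetic operations is linear in the model size plus a polynomial in $k$ and $1/\varepsilon$. If the log gives only the order of the groups, polynomial time suffices in two cases: when the faults that occur do so in uniformly random order, and when they have constant failure rates of at most $1/(5T\sqrt{k})$, where $T$ is the logged mileage. The exponent of $k$ is optimal unless NP = RP.

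Approximation becomes NP-hard if two symptoms may appear between consecutive readings, if symptoms are intermittent, or if they are read again after one repair. For periodic noisy readings of intermittent symptoms, we bound the expected error relative to the posterior given the first positive reading of each symptom.

## 1 Introduction

This paper studies how to compute the probabilities of faults in a system where many faults may be present and their symptoms overlap. A decision support system needs small probabilities to be accurate in relative terms. If a costly fault has probability $10^{-3}$ and is reported at $10^{-5}$, the vehicle may be released too early.

### 1.1 Background

Warnquist, Kvarnström and Doherty [25] model a truck by a dynamic Bayesian network. Faults arrive at constant failure rates, remain until they are repaired, and cause symptoms through noisy-or gates. Those authors want inference that is linear in the model size, and they measure its accuracy by the error in the logits of the fault probabilities. They propose three approximations based on the Boyen–Koller algorithm [3]. None has a guarantee on this error.

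The obstacle is already present in the static network. Explaining a set of symptoms by rare faults contains the set cover problem, and the exact Quickscore algorithm [8] is exponential in the number of positive findings. One would expect time to make matters worse. However, a monitored vehicle also shows which symptoms began together and which began first. We determine what this information does to the complexity of inference.

### 1.2 Contributions

The first two results assume independent faults, non-intermittent symptoms, no repairs, and an error-free log of which symptoms appeared together. They need no bound on treewidth, degrees or link strengths, and the log need not be typical.

1. With exact time stamps, the likelihood is a permanent. All fault probabilities can be approximated to any logit error in time linear in the model size, plus a polynomial in the number $k$ of log entries and the inverse error (Theorem 1).
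2. With only the order, the likelihood is a $k$-dimensional integral of permanents. We approximate it in polynomial time when the onsets have a common distribution, with arbitrary prior fault probabilities. We do the same for unequal constant failure rates up to $1/(5T\sqrt k)$ (Theorem 2).

We then bound the expected error of the first method when it is applied to first positive readings of noisy, intermittent symptoms (Theorem 3). Finally, we prove that four relaxations of the assumptions are NP-hard, one of which is to allow failure rates of $k^{-1/2+\delta}/T$ (Theorem 4).

We begin with an example, the problem and the model. The algorithms and their limits follow, and then related work. The longer proofs are in Appendix A.

## 2 Application Example

Take the small fuel injection system of [25, Section 5.7] after 90000 km. We make its symptoms non-intermittent and directly observable. Each of its four faults has prior probability about $10^{-3}$, and the symptom-cause probabilities are as follows.

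| Fault | Low feed pressure | Rail loses pressure | Low cylinder output |
|---|---|---|---|
| Pump, mechanical | 0.95 | | |
| Pump, leakage | 0.5 | 0.95 | |
| Injector, leakage | | 0.95 | 0.5 |
| Injector, mechanical | | | 0.95 |

Suppose that only the last two symptoms are present. From this snapshot, injector leakage has probability above 0.99, and every other fault has probability below 0.01.

Suppose we also learn that the low cylinder output came first. Each onset now needs its own fault, and there are three ways to assign them. The probabilities of the last three faults in the table become approximately 0.34, 0.67 and 0.99. The order has changed the diagnosis. It has also replaced a sum over covers by a sum over matchings.

## 3 Problem Formulation

The diagnoser receives a model, evidence, and a tolerance $\varepsilon\in(0,1)$. The *likelihood* $L$ is the probability of the evidence, or its density if the evidence contains exact times. An estimate of a probability has *logit error* at most $\varepsilon$ if its odds are within a factor $e^\varepsilon$ of the true odds. In particular, the values 0 and 1 must be reported exactly.

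**Definition 1 (Diagnosis Scheme).** A *diagnosis scheme* is a randomized algorithm that does the following with probability at least 3/4. It returns $L$ within a factor $e^\varepsilon$ and, if $L>0$, it returns every posterior fault probability with logit error at most $\varepsilon$. It is *polynomial* if its running time is polynomial in the input size and $1/\varepsilon$.

Taking medians of independent runs reduces the failure probability exponentially. In Theorems 1 and 3 we count arithmetic operations, and evaluating an onset density or distribution function counts as one operation.

## 4 Diagnostic Model

### 4.1 Variables

There are $n$ faults and $m$ symptoms. Fault $i$ has an *onset* $\tau_i\in[0,\infty]$ and a set $A_i$ of symptoms that it causes from then on. The set contains symptom $j$ with probability $p_{i,j}$. All onsets and all these choices are independent. There are $M$ *links*, that is, pairs with $p_{i,j}>0$.

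The vehicle is observed up to mileage $T$, and $f_i$ is the event $\tau_i\le T$. We assume that $a_i=\Pr(\tau_i>T)$ is positive. The onset has a density $\omega_i$ on $(0,T]$ and may have an atom at 0, which represents a manufacturing fault. A *constant failure rate* $\lambda_i$ means that
$$\Pr(\tau_i>t)=(1-p_{\mathrm{fail},i})e^{-\lambda_i t}.$$

The symptoms present at mileage $t$ are
$$U(t)=\bigcup_{i:\,\tau_i\le t}A_i .$$
For fixed $t$ this is an arbitrary two-layer noisy-or network, with leaks represented by faults that have a single link. With constant failure rates it is the process of [25] with symptom-cause rates zero.

### 4.2 Logs

Suppose that $U(0)=\emptyset$ and that $U$ grows at mileages $0<t_1<\dots<t_k<T$. Put $U_0=\emptyset$ and $U_e=U(t_e)$. We call $N_e=U_e\setminus U_{e-1}$ the $e$-th *burst*.

**Definition 2 (Logs).** The *time-stamped log* is the sequence $(t_1,N_1),\dots,(t_k,N_k)$. The *ordered log* is the sequence $N_1,\dots,N_k$.

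The network enters only through the single-fault probabilities
$$\sigma_{i,e}=\Pr(A_i\subseteq U_e)=\prod_{j\notin U_e}(1-p_{i,j}),\qquad
\beta_{i,e}=\Pr(N_e\subseteq A_i\subseteq U_e)=\sigma_{i,e}\prod_{j\in N_e}p_{i,j}.$$

### 4.3 The Likelihood of a Log

For a nonnegative $n\times k$ matrix $W$ with $k\le n$ and a nonnegative vector $s$, define
$$Z(W,s)=\sum_{\varphi}\ \prod_{e=1}^k W_{\varphi(e),e}\prod_{i\notin \operatorname{im}\varphi}s_i
=\frac{\operatorname{per}[\,W\mid s\ \cdots\ s\,]}{(n-k)!}. \tag{1}$$
The sum is over injections $\varphi:[k]\to[n]$, and the column $s$ is repeated $n-k$ times. For $k>n$ we put $Z=0$.

Let $I_0=[0,t_1)$, $I_1=[t_1,t_2)$, …, $I_k=[t_k,T]$.

**Lemma 1 (Likelihood of a Time-Stamped Log).** The likelihood is $Z(W,s)$, where
$$W_{i,e}=\omega_i(t_e)\beta_{i,e},\qquad s_i=a_i+c_i,\qquad c_i=\sum_{e=0}^k\Pr(\tau_i\in I_e)\,\sigma_{i,e}. \tag{2}$$
The joint likelihood of the log and $f_i$ is obtained by replacing $s_i$ with $c_i$. That of the log and $\neg f_i$ is obtained by replacing $s_i$ with $a_i$ and row $i$ of $W$ with zeros.

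*Proof.* Almost surely no two faults have the same onset in $(0,T]$. Each burst $e$ is therefore started by a unique fault $\varphi(e)$, and $\varphi$ is injective. By induction on $e$, a given log occurs with a given $\varphi$ if and only if two conditions hold:

- for each $e$, $\tau_{\varphi(e)}=t_e$ and $N_e\subseteq A_{\varphi(e)}\subseteq U_e$;
- every other fault $i$ either has $\tau_i>T$, or has $\tau_i\in I_e$ and $A_i\subseteq U_e$ for some $e$.

These are conditions on separate faults, so their densities and probabilities multiply. Summing over $\varphi$ gives (1). The event $\neg f_i$ selects exactly the terms that contain $a_i$. □

Every permanent arises in this way, up to scaling. Let $n=m=k$ and $N_e=\{e\}$. Any nonnegative matrix $\beta$ with row sums at most 1/2 is realized by
$$p_{i,e}=\beta_{i,e}\Big/\Big(1-\sum_{e'>e}\beta_{i,e'}\Big). \tag{3}$$
With identically distributed onsets, the likelihood of either log is then a known multiple of $\operatorname{per}\beta$. Exact inference is thus #P-hard [22].

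## 5 Diagnostic Inference

We use the theorem of Jerrum, Sinclair and Vigoda [11]: the permanent of a nonnegative $N\times N$ matrix can be approximated within a factor $e^\varepsilon$, with probability at least 3/4, in a number of arithmetic operations polynomial in $N$ and $1/\varepsilon$. A faster algorithm is given in [5]. Whether a permanent is zero is decided by bipartite matching.

For $k=0$ the posterior is a product distribution, so we assume $k\ge1$.

### 5.1 Diagnoser for Time-Stamped Logs

Lemma 1 already gives a polynomial scheme, which evaluates two $n\times n$ permanents for each fault. The dependence on $n$ can be made linear. Only the best few candidates for each burst compete significantly with other bursts, and the remaining candidates can be pooled.

**Theorem 1 (Time-Stamped Logs).** For the model of Section 4.1 and time-stamped logs with $k$ bursts, there is a diagnosis scheme that uses
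$$O(n+m+M)+\operatorname{poly}(k,1/\varepsilon)$$
operations in total for all $n$ faults.

*Proof.* See A.1. □

### 5.2 Diagnoser for Ordered Logs

A driver may remember the order of events without knowing when they happened. The likelihood is then
$$L=\int G(t)\,dt,\qquad G(t)=Z(W(t),s(t)), \tag{4}$$
where the integral is over all burst times that are consistent with the evidence. The times cannot be eliminated one by one. A fault that starts no burst may have occurred unnoticed in any interval $I_e$, so each $s_i$ couples all the times.

**Theorem 2 (Ordered Logs).** For the model of Section 4.1 and ordered logs with $k$ bursts, there is a polynomial diagnosis scheme under either of the following conditions.

**(a)** The interval $(0,T]$ is divided into periods, and the log states the period of each burst. Conditional on falling in a given period, all onsets have the same distribution. The probabilities of falling in the different periods are arbitrary and may differ between faults.

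**(b)** The failure rates are constant and $\max_i\lambda_i\,T\le 1/(5\sqrt k)$.

*Proof.* See A.3. □

With a single period, (a) covers any static noisy-or network in which the present faults occur in uniformly random order. Condition (b) allows unequal failure rates with no information about time. If no rate exceeds 0.01 per million km, which is the value used in [25], it holds for up to 400 bursts in a million km.

The proof shows that $G$ is log-concave, in case (b) after a change of time scale. It uses the following two lemmas.

**Lemma 2 (Concavity and Negative Correlation).** For fixed $W\ge0$, the function $s\mapsto Z(W,s)$ is log-concave on the nonnegative orthant. If $Z(W,s)>0$ and $\varphi$ is drawn with probability proportional to its term in (1), then the indicators $X_i=\mathbf 1[i\in\operatorname{im}\varphi]$ have pairwise nonpositive covariances.

*Proof.* A real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary parts. We use three known facts; see [23] for a survey.

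- The derivative of a stable polynomial in a nonnegative direction is stable or zero.
- A homogeneous stable polynomial with nonnegative coefficients is log-concave on the nonnegative orthant [7].
- A multi-affine stable polynomial $P$ satisfies $P\,\partial_i\partial_lP\le\partial_iP\,\partial_lP$ at all real points [4].

The polynomial $Z(W,\cdot)$ is the derivative of $s_1s_2\cdots s_n$ along the $k$ columns of $W$, so these facts apply. For $i\ne l$ we have $\Pr(X_i=0)=s_i\partial_iZ/Z$ and $\Pr(X_i=X_l=0)=s_is_l\partial_i\partial_lZ/Z$, which gives the second claim. □

For integers $r_1\le\dots\le r_k$, let
$$\Omega=\{t:\ t_1<\dots<t_k,\ \ r_e-1<t_e<r_e\text{ for all }e\}.$$
The *gaps* of $t$ are the lengths of the pieces into which its coordinates cut the unit intervals that contain them.

**Lemma 3 (Integration over Burst Times).** Let $G:\Omega\to(0,\infty)$ be log-concave and let $B\ge1$. Suppose that, for all $\kappa\ge1$,
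$$G(t')\ge\kappa^{-B}G(t)\quad\text{if every gap of } t' \text{ is at least } 1/\kappa \text{ times the corresponding gap of } t. \tag{5}$$
Then $\int_\Omega G$ can be approximated within a factor $e^\varepsilon$, with probability at least 3/4, in time polynomial in $k$, $B$ and $1/\varepsilon$. The algorithm needs only randomized evaluations of $G$ with inverse polynomial relative error.

*Proof.* See A.2. □

Theorem 2 also has a consequence for ordinary readings.

**Corollary 1 (One New Symptom per Reading).** In the model of Section 4.1, let all symptoms be read without error at finitely many mileages, the last being $T$. If each reading shows at most one new symptom, there is a polynomial diagnosis scheme for arbitrary onset distributions.

*Proof.* The readings and the events $f_i$ depend on $\tau_i$ only through the first reading at which fault $i$ is present. We may therefore take the onsets to be uniform within each period between readings. A period with one new symptom contains exactly one burst, so the readings are equivalent to the evidence in Theorem 2(a). □

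### 5.3 Workshop Evidence

**Corollary 2 (Inspections and Tests).** In the setting of Theorem 1 or Theorem 2(a), add error-free inspections of individual faults and error-free readings of symptoms that were not logged, all made at mileage $T$. If $r$ of these readings are positive, there is a diagnosis scheme whose running time is $n^r$ times a polynomial.

*Proof.* An inspection result or a negative reading is a conjunction of conditions on individual faults. A positive reading is a disjoint union of $n$ such conjunctions, according to the least index of a present fault that causes the symptom.

Under any such conjunction, Lemma 1 holds with $a_i$, $\sigma_{i,e}$ and $\beta_{i,e}$ replaced by other explicit nonnegative numbers. Both [11] and the proof of Theorem 2(a) need only nonnegativity. We add the $n^r$ estimates. □

### 5.4 Intermittent Symptoms and Noisy Readings

We now allow the intermittent causes of [25]. While fault $i$ is present, its cause of symptom $j$ is redrawn at rate $\lambda_{i,j}$ and is active with probability $p_{i,j}$ after each draw. All symptoms are read at mileages $\Delta,2\Delta,\dots,R\Delta=T$, with false positive and false negative probabilities $p_{+,j}$ and $p_{-,j}$. There are no repairs.

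The *first-occurrence record* $Y$ gives the index $Y_j$ of the first positive reading of each symptom, with $Y_j=\infty$ if there is none. Fix an integer $d\ge0$. Sort the symptoms with finite $Y_j$, and cut the list wherever consecutive values differ by more than $d$. This gives clusters $C_1,\dots,C_k$.

Let $\pi_{i,r}$ be the probability that fault $i$ is first present at reading $r$, and put
$$\Lambda=\sum_{i,r}\pi_{i,r},\qquad \rho=\max_r\sum_i\pi_{i,r},\qquad u_{i,j}=p_{i,j}(1-e^{-\lambda_{i,j}\Delta}).$$
Thus $\Lambda$ is the expected number of faults, and $\rho$ bounds the expected number of new faults per reading.

**Theorem 3 (First-Occurrence Records).** There is a distribution $K_Y$ on fault sets whose expected total variation distance from the posterior given $Y$ is at most
$$(2d+1)\rho\Lambda+\sum_{i,j:\,u_{i,j}>0}\Pr(f_i)(1-u_{i,j})^d+2\sum_j(Rp_{+,j}+p_{-,j}). \tag{6}$$
With probability at least 3/4, all marginals of $K_Y$ can be computed with logit error at most $\varepsilon$ in $O(R(n+m+M))+\operatorname{poly}(k,1/\varepsilon)$ operations.

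*Proof.* See A.4. □

For non-intermittent symptoms and error-free readings, $Y$ contains all the evidence, and $d=0$ gives the bound $\rho\Lambda$. For intermittent symptoms, $Y$ omits what happens after the first positive reading. The bound is then useful when causes become active quickly compared with the spacing of the faults.

## 6 Limits of Tractable Inference

**Theorem 4 (Hardness).** In each of the following settings it is NP-hard to approximate the likelihood within a factor 2. Unless NP = RP, none of them has a polynomial diagnosis scheme, even one that returns only the fault probabilities.

**(a)** The symptoms are non-intermittent and are read without error, and each reading shows at most two new symptoms.

**(b)** The evidence is an ordered log with $k$ bursts, and the failure rates are constant, take two values, and satisfy $\max_i\lambda_i\,T\le k^{-1/2+\delta}$. Here $\delta>0$ is any fixed number.

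**(c)** The symptoms may be intermittent and are read without error, and at most one symptom changes between consecutive readings.

**(d)** The symptoms are non-intermittent, and a time-stamped log is followed by the repair of one fault and one error-free reading of all symptoms.

*Proof.* See A.5. □

Parts (a) and (c) delimit Corollary 1. Part (b) shows that the exponent in Theorem 2(b) is optimal, and that the common distribution in Theorem 2(a) cannot be dropped. Part (d) holds because a repair can uncover a whole static diagnosis problem at once.

## 7 Related Work

Approximate inference in general Bayesian networks is NP-hard [6]. For noisy-or networks, variational methods [10] give bounds but do not reach a prescribed accuracy in polynomial time. Other guarantees restrict the instance. Search is efficient on average when few faults are expected [17], the method of Moitra [15] needs conditions on degrees and evidence, and exact inference with persistent variables is known for tree-like networks [19]. Heckerman [9] defines causal independence by introducing the causes one at a time, and uses this to simplify assessment and to decompose the network.

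The closest work is that of Wang and Stoev [24] on max-linear models. They observe that continuous observations reveal which outputs share a cause, which removes a set cover problem. Their result covers time-stamped logs when every $p_{i,j}$ is 0 or 1. In that case each fault can explain at most one particular burst, and the posterior factorizes. Stephenson and Tawn [20] use occurrence times in a similar way. With noisy links, a fault is a candidate for several bursts, which leads to the permanent and to #P-hardness. Neither work treats evidence that consists only of an order.

Sums over matchings are familiar from data association in target tracking [16]. Barvinok [2] combines permanents with log-concave integration to count contingency tables, using a log-concave approximation of the integrand. Lemma 3 adapts the standard method of Applegate and Kannan [1], with a walk on simplices as in Karzanov and Khachiyan [12]. To our knowledge, the tractability of noisy-or diagnosis from an ordered log and the threshold exponent for the failure rates are new.

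## 8 Conclusion

For independent faults with non-intermittent symptoms and no repairs, an exact onset log allows any logit error to be reached on any noisy-or network. The cost is linear in the model size, plus a polynomial in the number of bursts and the inverse error. Under either condition of Theorem 2, the order of the bursts is enough for polynomial time.

The results are theoretical, and we have not optimized the degrees of the polynomials. For intermittent symptoms we have only the average-case bound of Theorem 3. Theorem 4 shows that worst-case guarantees for intermittent symptoms, or for readings after repairs, require further assumptions.

## Appendix A Proofs

### A.1 Proof of Theorem 1

**Computing the weights.** The entry $W_{i,e}$ is nonzero only if fault $i$ is linked to $N_e$, so $W$ has at most $M$ nonzero entries. Likewise, $\sigma_{i,e}$ changes with $e$ only at bursts that are linked to $i$. One pass through the links, from the last burst to the first, therefore gives all $a_i$, all $c_i$ and all nonzero $W_{i,e}$ in $O(n+m+M)$ operations.

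Put $w_{i,e}=W_{i,e}/s_i$. For $E\subseteq[k]$ and $0\le i\le n$, let $V(E,i)$ be the sum of $\prod_{e\in E}w_{\varphi(e),e}$ over injections $\varphi:E\to[n]\setminus\{i\}$. By Lemma 1, $L=V([k],0)\prod_l s_l$, and the posterior odds of fault $i$ are
$$\frac{c_iV([k],i)+\sum_eW_{i,e}V([k]\setminus\{e\},i)}{a_iV([k],i)}. \tag{7}$$
It suffices to approximate these values of $V$ within a factor $e^{\varepsilon/2}$.

**Pooling the weak candidates.** Let $\eta=\varepsilon/8$ and $K=k+\lceil k^2/\eta\rceil$. Let $H_e$ consist of $K$ faults with the largest positive values of $w_{i,e}$, or of all faults with positive values if there are fewer. Linear-time selection finds these sets. Put $H=\bigcup_eH_e$.

Define $\tilde V(E,i)$ by summing the same products over a larger class of maps $\varphi:E\to[n]$. These maps use each element of $H$ at most once and avoid $i$ if $i\in H$. There is no constraint outside $H$. We claim that
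$$(1-\eta)\tilde V(E,i)\le V(E,i)\le\tilde V(E,i). \tag{8}$$

The upper bound is immediate. For the lower bound, suppose that $\tilde V(E,i)>0$ and draw a map with probability proportional to its weight. Fix $e\in E$ and condition on the other values of the map.

If $|H_e|<K$, then $\varphi(e)\in H$. Otherwise at least $K-k$ elements of $H_e$ are available, and each is at least as heavy for $e$ as any fault outside $H$. A specified fault outside $H$ is then chosen with probability at most $1/(K-k)$.

At most $k$ faults outside $H$ are equal to $i$ or to another value of the map. A union bound over these faults and over $e$ shows that the map is excluded from $V(E,i)$ with probability at most $k^2/(K-k)\le\eta$. This proves (8).

**Evaluation.** For each $e$, replace the faults outside $H$ by one new fault that has weight $\sum_{l\notin H}w_{l,e}$ for burst $e$ and weight zero for the other bursts. Then $\tilde V(E,i)$ has the form (1), with $s$ all ones and at most $k(K+1)$ rows.

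The value $\tilde V(E,i)$ is the same for all $i\notin H$. Hence at most $(k+1)(kK+1)$ permanents are needed, each of size polynomial in $k$ and $1/\varepsilon$. Approximate each within a factor $e^{\varepsilon/4}$, with total failure probability at most 1/4. Evaluating (7) for all faults takes $O(n+M)$ further operations. □

### A.2 Proof of Lemma 3

**Truncation.** Put
$$\eta=\varepsilon/10,\qquad b=1/\lceil 2(k+1)(B+k)/\eta\rceil,\qquad h=b/\lceil 4B/\eta\rceil .$$
Let $\Omega_b$ be the part of $\Omega$ where all gaps are at least $b$. In a unit interval that contains $k_r$ coordinates, replace every gap $x$ by $b+(1-(k_r+1)b)x$. Up to boundaries, this is an affine bijection from $\Omega$ to $\Omega_b$. It multiplies each gap by at least $1-(k+1)b$, and its Jacobian is at least $(1-(k+1)b)^k$. By (5),
$$\int_{\Omega_b}G\ \ge\ (1-(k+1)b)^{B+k}\int_\Omega G\ \ge\ e^{-\eta}\int_\Omega G .$$
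The volume of $\Omega_b$ is $\prod_r(1-(k_r+1)b)^{k_r}/k_r!$, and its diameter is at most $\sqrt k$.

**Discretization.** The hyperplanes $t_e\in h\mathbb Z$ and $t_e-t_{e'}\in h\mathbb Z$ divide $\Omega_b$ into congruent simplices, which we call cells. A cell is specified by a grid cube and a permutation. It has volume $v_0=h^k/k!$ and $k+1$ facets, each of area at most $2kv_0/h$.

By (5), $G$ varies by a factor of at most $(1+4h/b)^B\le e^\eta$ on two adjacent cells, and by a factor of at most $b^{-B}$ on $\Omega_b$. Let $G_c$ be its value at the barycenter of cell $c$, and put
$$S(\theta)=v_0\sum_cG_c^{\theta},\qquad 0\le\theta\le1 .$$
Then $S(0)$ is the known volume of $\Omega_b$, and $S(1)$ is within a factor $e^{2\eta}$ of $\int_\Omega G$.

**Sampling.** To sample from $\mu_\theta(c)\propto G_c^\theta$, use the following Metropolis chain. With probability 1/2 it stays in place. Otherwise it selects a facet uniformly and, if there is a cell $c'$ across it, moves there with probability $\min(1,(G_{c'}/G_c)^\theta)\ge e^{-\eta}$.

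We use the isoperimetric inequality of [13]. Let a convex body of diameter $D$ be divided into two parts by a piecewise linear surface. The integral of a log-concave function over the surface is then at least $2/D$ times the smaller of its integrals over the parts.

Apply this to $G^\theta$ and a set $\mathcal C$ of cells with $\mu_\theta(\mathcal C)\le1/2$. It gives
$$\sum_{c\in\mathcal C,\ c'\notin\mathcal C\text{ adjacent}}\mu_\theta(c)\ \ge\ e^{-2\eta}\,h\,k^{-3/2}\,\mu_\theta(\mathcal C).$$
The conductance of the chain is therefore at least $\Phi=e^{-3\eta}h/(2(k+1)k^{3/2})$. Every cell has probability at least $b^Bv_0$. By [18], the chain is within total variation distance $\xi$ of $\mu_\theta$ after $O(\Phi^{-2}\log(1/(\xi b^Bv_0)))$ steps, which is polynomial.

**Estimation.** Let $J=\lceil B\ln(1/b)\rceil$. For $0\le q<J$,
$$S((q+1)/J)/S(q/J)=\mathbb E_{\mu_{q/J}}\big[G_c^{1/J}\big].$$
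The variable $G_c^{1/J}$ varies by a factor of at most $e$. By Hoeffding's inequality, polynomially many independent runs estimate all $J$ ratios within factors $e^{\eta/J}$, with probability at least 9/10. The product of the estimates with $S(0)$ estimates $S(1)$.

**Inexact values.** Suppose that this procedure makes $N$ evaluations of $G$. Replace each by an estimate that is within a factor $e^\xi$ with probability at least $1-\xi$. Each transition probability changes by $O(\xi)$. The two procedures can thus be coupled to visit the same cells, using only accurate estimates, except with probability $O(N\xi)$. Their outputs then differ by a factor of at most $e^\xi$. Take $\xi$ to be a sufficiently small constant multiple of $\eta/N$. □

### A.3 Proof of Theorem 2

Each integrand below satisfies (5), so it is either positive throughout $\Omega$ or identically zero. A matching computation at one point decides which. Its values are approximated by [11]. It remains to verify (5) and log-concavity.

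**Case (a).** A common monotone change of mileage makes period $r$ equal to $(r-1,r]$ and makes the onsets uniform within it. The domain of (4) is then $\Omega$.

In (2), $W$ no longer depends on $t$. Each $s_i(t)$ is a nonnegative constant plus a nonnegative linear combination of the gaps. Thus $G$ is the composition of $Z(W,\cdot)$ with an affine map, and it is log-concave by Lemma 2. It is also a polynomial in the gaps with nonnegative coefficients and degree at most $n$, so (5) holds with $B=n$.

The substitutions for $f_i$ and $\neg f_i$ in Lemma 1 preserve this form. Lemma 3 therefore approximates $L$ and both joint probabilities for each fault, and hence the odds.

**Case (b).** Rescale so that $T=1$, and put $\lambda=\max_i\lambda_i\le1/(5\sqrt k)$. Measure mileage by $v=\sqrt t$, which preserves the order of events. On this scale, the survival function and density of onset $i$ are
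$$\bar F_i(v)=(1-p_{\mathrm{fail},i})e^{-\lambda_iv^2},\qquad \omega_i(v)=2\lambda_iv\bar F_i(v).$$
The domain is $\Omega=\{0<v_1<\dots<v_k<1\}$.

*Log-concavity.* Summation by parts in (2) gives
$$s_i(v)=\sigma_{i,0}+\sum_{e=1}^k(\sigma_{i,e}-\sigma_{i,e-1})\bar F_i(v_e)+(1-\sigma_{i,k})a_i. \tag{9}$$
All coefficients are nonnegative. Since $\lambda_i\le1/2$, the function $\bar F_i$ is concave on $[0,1]$, and so $s_i$ is concave.

Write $G=\sum_\varphi g_\varphi$, omitting the zero terms. Each $g_\varphi$ is a positive constant times
$$\prod_ev_e\,e^{-\lambda_{\varphi(e)}v_e^2}\prod_{i\notin\operatorname{im}\varphi}s_i(v).$$
Let primes denote derivatives in the direction of a Euclidean unit vector $\xi$. If $\varphi$ is drawn with probability $g_\varphi/G$, then
$$(\ln G)''=\mathbb E\big[(\ln g_\varphi)''\big]+\operatorname{Var}\big[(\ln g_\varphi)'\big]. \tag{10}$$
Every factor of $g_\varphi$ is log-concave, and the factors $v_e$ give
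$$(\ln g_\varphi)''\le-\sum_e\xi_e^2/v_e^2\le-1 .$$

Put $\theta_i=s_i'/s_i$. Equation (9) gives $|\theta_i|\le2\lambda$. Up to a term that does not depend on $\varphi$,
$$(\ln g_\varphi)'=-2\sum_e\lambda_{\varphi(e)}v_e\xi_e-\sum_i\theta_iX_i .$$
The first term has absolute value at most $2\lambda\sqrt k$.

For the second term, consider the covariance matrix of the $X_i$. Its off-diagonal entries are nonpositive by Lemma 2, and its rows sum to zero because $\sum_iX_i=k$. The absolute values of its entries therefore sum to $2\sum_i\operatorname{Var}X_i\le2k$. Hence $\operatorname{Var}(\sum_i\theta_iX_i)\le8k\lambda^2$.

It follows that the variance in (10) is at most $(2+2\sqrt2)^2k\lambda^2\le25k\lambda^2\le1$. Thus $G$ is log-concave.

*Condition (5).* Suppose that every gap of $\tilde v$ is at least $1/\kappa$ times the corresponding gap of $v$. Let $\chi$ be the increasing piecewise linear bijection of $[0,1]$ that takes each $v_e$ to $\tilde v_e$. Its slopes are at least $1/\kappa$, so
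$$\chi(y)\ge y/\kappa,\qquad \chi(y)-y\le(1-y)(1-1/\kappa)\le\ln\kappa .$$
Hence $\omega_i(\chi(y))\ge\kappa^{-1-2\lambda}\omega_i(y)\ge\kappa^{-2}\omega_i(y)$. Integrating, the probability of each interval $I_e$ is multiplied by at least $\kappa^{-3}$. The same lower bound therefore holds for $W_{i,e}$, $c_i$ and $s_i$. This gives (5) with $B=3n$.

*Fault probabilities.* Let $G_{-i}$ be the integrand for the model without fault $i$. Let $G_{+i}$ be the sum of the terms $g_\varphi$ with $i\in\operatorname{im}\varphi$. The joint probabilities of the log with $\neg f_i$ and with $f_i$ are
$$\int a_iG_{-i}\qquad\text{and}\qquad\int c_iG_{-i}+\int G_{+i}.$$
The argument above applies to $G_{-i}$. It also applies to $G_{+i}$, on setting $s_i=0$ in Lemma 2 and $\theta_i=0$. The function $c_i=s_i-a_i$ is nonnegative and concave, so $c_iG_{-i}$ is log-concave. All three integrands satisfy (5) with $B=3n$, and Lemma 3 completes the proof. □

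### A.4 Proof of Theorem 3

First suppose that the readings are error-free. Let $r_i$ be the first reading at which fault $i$ is present. Its cause of symptom $j$ is first active at reading $r_i+D_{i,j}$. The delays are independent of each other and of the onsets, and
$$\Pr(D_{i,j}>x)=(1-p_{i,j})(1-u_{i,j})^x,\qquad x=0,1,\dots$$

Call an outcome *simple* if there is an injection $\varphi$ such that, for every $e$ and every $j\in C_e$, fault $\varphi(e)$ is the only fault that causes $j$ at reading $Y_j$. For a fixed record $y$, put $q_{i,j}(r)=\Pr(r+D_{i,j}>\min(y_j,R))$ and
$$W_{i,e}=\sum_r\pi_{i,r}\prod_{j\in C_e}\Pr(r+D_{i,j}=y_j)\prod_{j\notin C_e}q_{i,j}(r),\qquad
c_i=\sum_r\pi_{i,r}\prod_jq_{i,j}(r).$$
As in Lemma 1, $\Pr(Y=y,\text{ simple})=Z(W,s)$ with $s_i=a_i+c_i$, and the same substitutions give the joint probabilities with $f_i$ and $\neg f_i$.

Let $K_y$ be the distribution of the fault set given that $Y=y$ and the outcome is simple. If this event has probability zero, let $K_y$ be the prior. The weights can be computed in $O(R(n+m+M))$ operations, using prefix and suffix products over the links of each fault. The marginals of $K_y$ then follow from A.1.

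Suppose that any two present faults have $|r_i-r_l|>2d$, and that all finite delays of present faults are at most $d$. The first activations of fault $i$ then lie in $[r_i,r_i+d]$, and these windows are more than $d$ apart. Each cluster consists of the stamps in one window, so the outcome is simple.

The first supposition fails with probability at most $(2d+1)\rho\Lambda$. The second fails with probability at most the middle term of (6). Conditioning on an event changes a distribution, in total variation, by at most the probability of the complement. Averaging over $Y$ proves (6) for error-free readings.

With noise, the record changes only if there is a false positive, or a false negative at the first reading where a symptom is present. This has probability at most $\eta=\sum_j(Rp_{+,j}+p_{-,j})$.

The expected distance in the theorem equals the total variation distance between two joint distributions: that of the record with the true fault set, and that of the record with a sample from $K_Y$. Noise changes each of them by at most $\eta$, which adds $2\eta$. □

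### A.5 Proof of Theorem 4

None of the constructions has manufacturing faults.

**Setting (a).** Satisfiability is NP-hard when each variable occurs at most three times [21]. After removing pure literals and changing signs, each variable has at most two positive occurrences and one negative occurrence.

For each variable $v$, create a fault $x_v$ for its negative occurrence and faults $y_v,y_v'$ for its positive occurrences. Create two symptoms for $v$, one linked to $x_v$ and $y_v$, and the other to $x_v$ and $y_v'$. Each clause gets one symptom, linked to the faults that represent its literals. All links have probability 1/2 and all failure rates are 1.

The evidence has one unit period for each variable, in which its two symptoms appear. It then has one unit period for each clause, in which its symptom appears.

Suppose that the evidence is possible. The period of $v$ contains the onset of $x_v$, or the onsets of both $y_v$ and $y_v'$. Set $v$ true exactly when it contains the onset of $x_v$. The fault that explains a clause has its onset in the period of that clause, and so it represents a true literal.

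Conversely, a satisfying assignment gives disjoint sets of faults that explain the periods. With positive probability, only these faults occur, in the required periods and with only the required causes active. Thus $L>0$ if and only if the formula is satisfiable.

**Setting (b).** We may assume $\delta<1/4$. We reduce from maximum independent set in a graph with $n_0$ vertices, $m_0$ edges and no isolated vertex, where $n_0$ is large. For an integer $Q\ge2$ to be chosen, put $k=10Qm_0$ and $T=1$. Choose a rational $\lambda$ between $k^{-1/2+\delta}/4$ and $k^{-1/2+\delta}/2$.

There are $k$ faults and $k$ symptoms, and the symptoms appear one at a time. We specify the matrix $\beta$ and realize it by (3).

*Construction.* Each edge $uv$ gets two blocks of $5Q$ consecutive bursts. A block consists of five consecutive groups of $Q$ bursts, owned by $u$, $v$, nobody, $v$ and $u$. In the first block, the four owned groups have signs $-,+,-,+$. In the second block they have the opposite signs.

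An unowned burst has a private fault of rate $\lambda$. Arrange the bursts owned by each vertex in a cycle with alternating signs. Between each burst and the next in the cycle, put a fault linked to just these two symptoms. Its rate is $2\lambda$ if it follows a $+$ burst and $\lambda$ otherwise. For now, set $\beta_{i,e}=1/4$ on every link.

Each cycle can be matched in exactly two ways. Write $x_v=1$ if each burst of $v$ takes the fault that follows it, and $x_v=0$ otherwise. The $+$ bursts of $v$ then have rate $(1+x_v)\lambda$, and its $-$ bursts have rate $(2-x_v)\lambda$.

Let $R_e(x)$ be the total rate of bursts $e,\dots,k$, and put $R_{k+1}=0$. The total rate of a block does not depend on $x$. Within a block of $uv$,
$$R_e(x)=R_e(0)\pm\lambda(\alpha_ex_u-\alpha_e'x_v), \tag{11}$$
where $0\le\alpha_e,\alpha'_e\le Q$, and both equal $Q$ in the middle group. The two blocks have the same coefficients and opposite signs. Hence $\sum_eR_e(x)$ does not depend on $x$.

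*Integrating the times.* The contribution of $x$ to $L$ is the product of its $\beta$-values, the factor $\prod_i\lambda_i$, and
$$I(x)=\int_{0<t_1<\dots<t_k<1}\exp\Big(-\sum_{e=1}^{k+1}R_e(x)(t_e-t_{e-1})\Big)dt,$$
where $t_0=0$ and $t_{k+1}=1$.

Put $N=k+1$, $\theta=N-\frac1N\sum_eR_e(x)$ and $D_e(x)=\theta+R_e(x)$. The number $\theta$ does not depend on $x$. The $D_e$ have average $N$ and satisfy $|D_e-N|\le2\lambda N$. Let $g_x$ be the density of a sum of independent exponential variables with rates $D_1(x),\dots,D_N(x)$. The convolution formula gives
$$I(x)=e^\theta g_x(1)\Big/\prod_eD_e(x).$$

The density $g_x$ is log-concave. Its mean is $\sum_e1/D_e=1+O(\lambda^2)$, because the first-order terms cancel, and its standard deviation is $\Theta(N^{-1/2})$. There is an absolute constant $c>0$ such that a log-concave density on the line with standard deviation $\varsigma$ lies between $c/\varsigma$ and $1/\varsigma$ within distance $c\varsigma$ of its mean [14]. Since $\delta<1/4$, we have $\lambda^2=o(N^{-1/2})$. Therefore $g_x(1)=\Theta(\sqrt N)$, uniformly in $x$.

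*The interaction along an edge.* By (11), $\prod_e1/D_e(x)$ is the product of a constant, one factor $b_v^{x_v}$ for each vertex, and one factor $\kappa_{uv}^{x_ux_v}$ for each edge. All these numbers are positive rationals that can be computed in polynomial time. Writing $D_e$ as a function of $(x_u,x_v)$ and multiplying over the two blocks of $uv$,
$$\kappa_{uv}=\prod_e\frac{D_e(1,0)D_e(0,1)}{D_e(0,0)D_e(1,1)}
=\prod_e\Big(1-\frac{\lambda^2\alpha_e\alpha'_e}{D_e(0,0)D_e(1,1)}\Big)
\le\exp\Big(-\frac{\lambda^2Q^3}{2N^2}\Big).$$
The inequality uses the $2Q$ middle bursts and $D_e\le2N$.

The quantity $\lambda^2Q^3/N^2$ has order $k^{2\delta}/m_0^3$. With $z=4^{n_0}$, a polynomially large $Q$ therefore gives $\kappa_{uv}\le1/z$. For each vertex, decrease one $\beta$-value in one of its two matchings so that its total factor becomes $z^{x_v}$. Up to absolute constant factors, $L$ is now a known multiple of
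$$\sum_{x\in\{0,1\}^{n_0}}z^{\sum_vx_v}\prod_{uv}\kappa_{uv}^{x_ux_v}.$$

Let $\ell$ be the independence number. Deleting one endpoint of each edge inside the support of $x$ leaves an independent set, so every term is at most $z^\ell$. The sum therefore lies between $z^\ell$ and $2^{n_0}z^\ell$. A factor 2 approximation of $L$ determines $\ell$.

**Setting (c).** Take a graph with $n$ vertices and edges $1,\dots,m$, and let $\ell$ be the size of its smallest vertex cover. Each vertex is a fault of rate $\gamma$. Each edge is a symptom linked to its endpoints, with $p_{i,j}=1/2$ and $\lambda_{i,j}=1$. For $r=1,\dots,m$, the reading at mileage $r$ shows exactly the symptoms $1,\dots,r$.

The evidence is impossible unless the present faults form a cover. Given that they form a particular cover, it has probability at least $\zeta=m^{-n}4^{-2m^2}$. Indeed, each onset falls in the first period with conditional probability at least $1/m$. After that, each of at most $2m$ causes takes any prescribed value at each reading with conditional probability above 1/4.

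With $q=1-e^{-\gamma m}\le1/2$, it follows that
$$\zeta2^{-n}q^\ell\le L\le2^nq^\ell. \tag{12}$$
A rate $\gamma$ with polynomially many bits gives $q<\zeta4^{-n-1}$. A factor 2 approximation of $L$ then determines $\ell$.

**Setting (d).** Use the same graph, with non-intermittent links of probability 1. Add a fault of rate 1 that causes all edge symptoms and one private symptom. The log has a single burst at mileage 1, which contains every symptom. At mileage 2 the added fault is repaired, and all edge symptoms remain.

The vertex faults must avoid $[0,1]$, and those with onsets in $(1,2]$ must form a cover. For $\gamma\le1/n$, (12) therefore holds with $q=1-e^{-\gamma}$ and $\zeta=e^{-2}$. We conclude as in (c).

**Fault probabilities alone.** If $L>0$ and $L_{-i}$ is the likelihood in the model without fault $i$, then
$$\Pr(\neg f_i\mid\text{evidence})=a_iL_{-i}/L. \tag{13}$$

Introduce auxiliary faults with links of probability 1: one for the new symptoms of each period in (a), one of rate $\lambda$ for each burst in (b), and one for each edge in (c) and (d). Consider the model that contains only these faults, together with the repaired fault in (d). Its likelihood is positive and is given by an explicit product.

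Insert the other original faults one at a time, and then delete the auxiliary faults one at a time. By (13), each ratio of successive likelihoods is determined by a posterior fault probability. If a likelihood becomes zero, it stays zero under further deletions. Fault probabilities with inverse polynomial logit error therefore give $L$ within a factor 2. A polynomial scheme for them would imply NP ⊆ BPP, and hence NP = RP. □
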